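\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}

\title{On Exact and Approximate Berk-Nash Equilibria in Misspecified Markov Decision Processes\\ with Polish Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

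\begin{abstract}
Berk-Nash equilibrium describes the steady state of an agent who controls a Markov process using a wrong model of it. Anderson, Duanmu, Ghosh and Khan (2024) proved existence theorems on infinite spaces that require compact actions, continuous primitives, and continuous, uniformly integrable likelihood ratios. We allow Polish state and action spaces, and primitives that are only measurable in part or all of the state. We assume that best fits can be found in a compact set of continuously parametrized models, that values lie between two barriers, and that every belief on that set has an optimal steady state. Approximate equilibria then exist with no regularity condition on the Kullback-Leibler divergence. Under a further compactness and continuity assumption on the true dynamics, an exact equilibrium exists whenever the \emph{minimal} divergence is upper semicontinuous. This last condition is necessary and sufficient for existence throughout an associated family of test problems. We also give a version for a continuum of identical agents. The proofs use only standard analysis.
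\end{abstract}

\noindent\emph{Journal of Economic Literature} Classification Numbers: C61, C62, D83

\section{Introduction}

Economic agents often plan with models that omit features of their environment. Esponda and Pouzo (2021, hereafter EP) study such an agent in a Markov decision process. In a Berk-Nash equilibrium she optimizes against a belief over her models, her behavior generates a stationary distribution, and her belief is carried by the models that best fit the resulting data. EP prove existence with finitely many states and actions. Anderson, Duanmu, Ghosh and Khan (2024, hereafter ADGK) use nonstandard analysis to prove existence with compact action spaces and $\sigma$-compact, locally compact state spaces.\footnote{References to particular statements in ADGK are to the arXiv version of July 2023.}

Several common features of applications remain outside these theorems. Thresholds and regime switches make the primitives discontinuous in the state. Utility with relative risk aversion above one is unbounded as consumption goes to zero. Regression coefficients are not usually restricted to a compact set. The condition that ADGK place on likelihood ratios is also stronger than it appears. We show that it forces the Kullback-Leibler divergence to be finite and continuous at \emph{every} parameter. It therefore excludes a coin whose bias ranges over $[0,1]$, which EP allow.

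We report four main results. In each of them the primitives must be continuous in the action, but may be merely measurable in a designated component of the state. That component can be the whole state.
\begin{enumerate}
\item Theorem \ref{t:approx} gives approximate equilibria. It assumes that best fits can be found in a compact set of continuously parametrized models, that values lie between two barriers, and that each belief on that set has an optimal stationary distribution. It needs no tightness, no continuity of the true transitions, and no finiteness, continuity or integrability of the divergence. Only optimality is approximate.
\item Theorem \ref{t:exact} gives exact equilibria. It adds a compactness and continuity assumption on the true dynamics, and asks that the minimal divergence be upper semicontinuous in the stationary distribution. It contains the theorem of EP and all three theorems of ADGK, apart from one case in which existence follows at once from the other assumptions.
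\item Theorem \ref{t:converse} is a converse. Under the remaining assumptions of Theorem \ref{t:exact}, upper semicontinuity holds if and only if every \emph{test problem} has an equilibrium. In a test problem the agent chooses which steady state to sample from, and entertains one rival model of constant fit.
\item Theorem \ref{t:pop} extends Theorem \ref{t:exact}, under the corresponding hypotheses, to a continuum of identical agents whose primitives depend on the population distribution. ADGK list a continuum of agents among their open questions.
\end{enumerate}
Propositions \ref{p:drift} and \ref{p:usc} give sufficient conditions for the hypotheses on stationary distributions and on the divergence. We also show by example that the conditions of EP do not suffice when states and actions form a compact continuum.

ADGK is the closest earlier work. Ghosh (2024) obtains existence by monotone methods for regular problems on compact Euclidean spaces. Zhu and Han (2026) study computation in finite problems. Esponda and Pouzo (2016) introduce the static concept and give a static example without an equilibrium. Cerreia-Vioglio, Maccheroni and Schmeidler (2020) study their own notion of Berk-Nash $\varepsilon$-equilibrium in static nonatomic games.

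Section \ref{s:env} sets out the environment and the earlier theorems. Section \ref{s:main} states the results and gives three examples. Section \ref{s:method} describes the method and its sources, Section \ref{s:sketch} outlines the proofs, and Section \ref{s:open} concludes. Complete proofs are in the Appendix.

\section{The Basic Environment}\label{s:env}

\subsection{Notational and Conceptual Preliminaries}

For a Polish space $W$, let $\Delta(W)$ be the set of Borel probability measures on $W$ with the weak topology. We write $\delta_w$ for the point mass at $w$ and $\KL(\cdot\|\cdot)\in[0,\infty]$ for relative entropy.

\begin{definition}
A \emph{subjective Markov decision process} (SMDP) consists of:
\begin{enumerate}[(i),nosep]
\item nonempty Polish spaces $S$ of states and $X$ of actions, with $Z=S\times X$;
\item a Borel transition kernel $Q$ from $Z$ to $S$, the truth;
\item a nonempty family $\{Q_\theta:\theta\in\Theta\}$ of such kernels, the agent's models;
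\item a Borel payoff function $\pi:Z\times S\to\R$ and a discount factor $\delta\in[0,1)$.
\end{enumerate}
It is \emph{correctly specified} if $Q=Q_\theta$ for some $\theta$.
\end{definition}

A measure $m\in\Delta(Z)$ is \emph{stationary} if its state marginal $m_S$ equals $mQ=\int Q(z)\,m(\dd z)$. We write $m\otimes Q$ for the measure $m(\dd z)Q(\dd s'|z)$ on $Z\times S$. Put
\[
d(z,\theta)=\KL\big(Q(z)\,\|\,Q_\theta(z)\big),\qquad K(m,\theta)=\int d(z,\theta)\,m(\dd z),\qquad k(m)=\inf_{\theta\in\Theta}K(m,\theta).
\]
We call $k$ the \emph{minimal divergence} and $\Theta_Q(m)=\{\theta:K(m,\theta)=k(m)\}$ the set of \emph{best fits}.

The set $\Theta$ needs no topology. We fix a nonempty subset $\Theta_0\subset\Theta$ that carries a compact metric, and a \emph{belief} is an element $\nu\in\Delta(\Theta_0)$. Let $\bar Q_\nu=\int Q_\theta\,\nu(\dd\theta)$, and let $V_\nu$ be the limit of the finite-horizon values under $\bar Q_\nu$. Under our assumptions this limit exists and solves the Bellman equation (Lemma \ref{l:value}). The \emph{regret} of $x$ at $s$ is
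\[
\rho_\nu(s,x)=V_\nu(s)-\int\big[\pi(s,x,s')+\delta V_\nu(s')\big]\,\bar Q_\nu(\dd s'|s,x)\ \ge 0 .
\]
A measure $m$ is \emph{optimal for} $\nu$ if $m\{\rho_\nu>0\}=0$.

\begin{definition}
Let $\varepsilon\ge0$. A measure $m\in\Delta(Z)$ is a \emph{Berk-Nash $\varepsilon$-equilibrium} if there is a belief $\nu$ such that:
\begin{enumerate}[(i),nosep]
\item \textbf{Optimality:} $m\{\rho_\nu>\varepsilon\}\le\varepsilon$;
\item \textbf{Belief Restriction:} $\supp\nu\subset\Theta_Q(m)$;
\item \textbf{Stationarity:} $m_S=mQ$.
\end{enumerate}
When $\varepsilon=0$, it is a \emph{Berk-Nash equilibrium}.
\end{definition}

If $\rho_\nu$ is continuous, (i) with $\varepsilon=0$ says that every pair in the support of $m$ is optimal. This is the definition in EP and ADGK. Without continuity in the state, we require optimality almost everywhere.

We write $S=Y\times E$ with $Y$ and $E$ Polish. No continuity will be asked in the component $E$.

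\begin{definition}
A real function on a product of Polish spaces is \emph{Carath\'eodory} if it is Borel, and is jointly continuous in its other arguments when all its arguments from $E$ are held fixed. A family of probability measures on $W\times E$ is \emph{confined} if it is tight and its $E$-marginals are uniformly absolutely continuous. The latter means that there is $\lambda\in\Delta(E)$ with the following property: for each $\varepsilon>0$ there is $\kappa>0$ such that $\lambda(B)<\kappa$ implies $\mu(W\times B)<\varepsilon$ for every $\mu$ in the family.
\end{definition}

When $E$ is a point, ``Carath\'eodory'' means continuous and ``confined'' means tight.

\subsection{Antecedent Results: EP and ADGK}

\begin{theorem*}[EP, Theorem 1]
Let $S$ and $X$ be finite, let $\Theta$ be a compact Euclidean set, and let $Q_\theta$ be continuous in $\theta$. Suppose $Q(z)\ll Q_\theta(z)$ for all $z$ and all $\theta$ in a dense set $\hat\Theta$. Then a Berk-Nash equilibrium exists.
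\end{theorem*}

ADGK take $S$ to be $\sigma$-compact and locally compact, and $X$ and $\Theta$ to be compact metric. They call an SMDP \emph{regular} if $\pi$ is continuous, $Q(z)$ and $Q_\theta(z)$ are weakly continuous in $(\theta,z)$, and the density $D_\theta(\cdot|z)$ of $Q(z)$ with respect to $Q_\theta(z)$ satisfies three conditions:
\begin{enumerate}[(R1),nosep]
\item it exists for all $z$ when $\theta$ lies in a dense set $\hat\Theta$;
\item where it exists, it is jointly continuous in $(\theta,z,s')$, with values in $[0,\infty]$;
\item for each compact $S'\subset S$ there is $r>0$ with this property: for each $\varepsilon>0$ there is $\kappa>0$ such that $\int_B D_\theta(\cdot|z)^{1+r}\,\dd Q_\theta(z)<\varepsilon$ whenever $z\in S'\times X$, the density exists, and $Q_\theta(B|z)<\kappa$.
\end{enumerate}

\begin{theorem*}[ADGK, Theorems 1--3]
A regular SMDP has a Berk-Nash equilibrium if $S$ is compact, or if the following three conditions hold.
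\begin{enumerate}[\normalfont(a)]
\item There are compact sets $S_n\uparrow S$ such that, for $z\in S_n\times X$, the set $S_n$ is a continuity set of $Q(z)$ and each $Q_\theta(z)$, with probability bounded away from zero. The state marginals of all stationary measures of the kernels $Q^n$, obtained by conditioning $Q$ on $S_n$, form a tight family $\mathcal T$.
\item Either the SMDP is correctly specified; or {\normalfont(b1)} for each $\varepsilon>0$ there is $\kappa>0$ such that $\int_B d(\cdot,\theta)\,\dd m<\varepsilon$ whenever $\theta\in\hat\Theta$, $m$ is stationary and $m(B)<\kappa$; or {\normalfont(b2)} one parameter uniquely minimizes $d(z,\cdot)$ for all $z$, in the problem and in its truncations.
\item Either $\pi$ is bounded; or $S$ lies in a normed space, $Q_\theta(z)$ is continuous in the $1$-Wasserstein metric, and there are $A,\beta\ge0$ with $\delta\beta<1$ such that $|\pi|\le A(1+\|s\|+\|s'\|)$ and $\int\|s'\|\,Q_\theta(\dd s'|s,x)\le A+\beta\|s\|$.
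\end{enumerate}
\end{theorem*}

\begin{lemma}\label{l:regular}
In a regular SMDP, $d$ is finite and continuous on $Z\times\Theta$.
\end{lemma}

For a fair coin modeled with a bias $\theta\in[0,1]$, the divergence is infinite at $\theta=0$. So, contrary to a remark in Section 2.2 of ADGK, the finite problems of EP need not be regular. Neither earlier theorem contains the other.

\section{The Main Results and Applications}\label{s:main}

\subsection{The Main Results}

\begin{assumption}[Continuity of the models]\label{a:cont}
For every bounded Carath\'eodory function $f$ on $S$, the function $(\theta,z)\mapsto\int f\,\dd Q_\theta(z)$ is Carath\'eodory on $\Theta_0\times Z$.
\end{assumption}

When $E$ is a point, this is weak continuity. When $Y$ is a point, it says that $Q_\theta(B|s,x)$ is continuous in $(\theta,x)$ for each $s$ and each Borel set $B$. For a function $v$ on $S$, write
\[
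H_\theta v(z)=\int\big[\pi(z,s')+\delta v(s')\big]\,Q_\theta(\dd s'|z).
\]

\begin{assumption}[Barriers]\label{a:bar}
There are Carath\'eodory functions $\lv\le0\le\uv$ on $S$ and a number $\eta\in(0,1)$ such that, with $w=\uv-\lv$:
\begin{enumerate}[(i),nosep]
\item $\pi$ is Carath\'eodory, and $\int[|\pi(z,s')|+w(s')]\,Q_\theta(\dd s'|z)$ is finite and Carath\'eodory on $\Theta_0\times Z$;
\item $H_\theta\uv(s,x)\le\uv(s)-\eta w(s)$ for all $\theta\in\Theta_0$ and $(s,x)\in Z$;
\item for each $s$ there is $x$ with $H_\theta\lv(s,x)\ge\lv(s)$ for all $\theta\in\Theta_0$;
\item for each compact $S'\subset S$ there is a compact $X'\subset X$ such that $H_\theta\uv(s,x)<\lv(s)$ whenever $\theta\in\Theta_0$, $s\in S'$ and $x\notin X'$.
\end{enumerate}
\end{assumption}

Item (iv) is vacuous when $X$ is compact. The lower barrier has to be met by only one action in each state, so payoffs may be unbounded below in the action. If $X$ is compact, Assumption \ref{a:cont} holds, and $\pi$ is bounded and Carath\'eodory, then constant barriers will do.

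\begin{assumption}[Steady states]\label{a:steady}
There is a convex set $C$ of stationary measures such that (i) for each belief, some $m\in C$ is optimal, and (ii) each $m\in C$ has a best fit in $\Theta_0$.
\end{assumption}

If $\Theta_0=\Theta$, item (ii) follows from Assumption \ref{a:cont}. One may then let $C$ be the set of all stationary measures, and the assumption says only that each belief has an optimal steady state.

\begin{theorem}\label{t:approx}
Under Assumptions \ref{a:cont}--\ref{a:steady}, the set $C$ contains a Berk-Nash $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{theorem}

To let $\varepsilon$ go to zero we need an assumption on the true dynamics.

\begin{assumption}[Compactness]\label{a:comp}
(i) For every bounded Carath\'eodory function $f$ on $S$, the function $z\mapsto\int f\,\dd Q(z)$ is Carath\'eodory. (ii) The set $C$ is closed and confined.
\end{assumption}

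\begin{theorem}\label{t:exact}
Under Assumptions \ref{a:cont}--\ref{a:comp}, if the minimal divergence $k$ is upper semicontinuous on $C$, then $C$ contains a Berk-Nash equilibrium.
\end{theorem}

We next show in what sense the condition on $k$ cannot be weakened.

\begin{definition}
A \emph{test problem} is specified by a continuous path $\gamma:[0,1]\to C$, a number $p\in(0,\frac12)$, a bounded continuous payoff function and a discount factor. Its state space is $Z\times S\times\{0,1\}$ and its action space is $[0,1]$. Its parameter space is $\Theta_0\cup\{\dagger\}$, with $\dagger$ isolated, and beliefs range over this whole space. Whatever the current state, action $t$ generates the next state with law
\[
\begin{cases}
(\gamma(t)\otimes Q)\times\Ber(\tfrac12)&\text{in truth},\\
(\gamma(t)\otimes Q_\theta)\times\Ber(\tfrac12)&\text{under }\theta\in\Theta_0,\\
(\gamma(t)\otimes Q)\times\Ber(p)&\text{under }\dagger .
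\end{cases}
\]
\end{definition}

The agent thus observes a coin toss and one transition drawn from the steady state $\gamma(t)$. Her original models keep their divergences $K(\gamma(t),\theta)$. The rival $\dagger$ is wrong only about the coin. Its divergence is the constant $c(p)=-\frac12\ln(4p(1-p))$, which can be any positive number.

\begin{theorem}\label{t:converse}
Under Assumptions \ref{a:cont}--\ref{a:comp}, every test problem again satisfies those assumptions. Moreover, $k$ is upper semicontinuous on $C$ if and only if every test problem has a Berk-Nash equilibrium.
\end{theorem}

The original problem may have an equilibrium even when upper semicontinuity fails. Theorem \ref{t:converse} says that its models then produce non-existence in some test problem.

The next two propositions serve to verify the hypotheses. Let $O\subset Z$ be the set of pairs that have zero regret for at least one belief.

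\begin{proposition}[Drift]\label{p:drift}
Let Assumptions \ref{a:cont}, \ref{a:bar} and \ref{a:comp}(i) hold. Suppose there are Borel functions $L,\ell:S\to[0,\infty)$ and a constant $b\ge0$ such that
\[
\int L\,\dd Q(s,x)\le L(s)-\ell(s)+b\qquad\text{for all }(s,x)\in O,
\]
and that $\{Q(s,x):(s,x)\in O,\ \ell(s)\le j\}$ is confined for each $j\ge1$. Then the set $C$ of stationary measures concentrated on $O$ satisfies Assumptions \ref{a:steady}(i) and \ref{a:comp}(ii).
\end{proposition}

Call $\theta\in\Theta$ \emph{tame} if $d(\cdot,\theta)$ is finite and Carath\'eodory, and $\sup_{m\in C}\int_{\{d(\cdot,\theta)>n\}}d(\cdot,\theta)\,\dd m\to0$ as $n\to\infty$. No uniformity in $\theta$ is involved.

\begin{proposition}[Upper semicontinuity]\label{p:usc}
Under Assumption \ref{a:comp}(ii), $k$ is upper semicontinuous on $C$ in each of the following cases:
\begin{enumerate}[\normalfont(i),nosep]
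\item the SMDP is correctly specified;
\item $k(m)=\inf\{K(m,\theta):\theta\text{ is tame}\}$ for every $m\in C$;
\item $\Theta$ is a convex Euclidean set, each $d(z,\cdot)$ is convex, and the tame parameters are dense.
\end{enumerate}
\end{proposition}

Taking $Y$ to be a point gives a statement on primitives that makes no use of a topology on the states.

\begin{corollary}\label{c:meas}
Let $X$ and $\Theta$ be compact metric, and let $\pi$ be bounded and continuous in $x$. Let $Q(B|s,x)$ and $Q_\theta(B|s,x)$ be continuous in $(\theta,x)$ for all $s$ and all Borel $B$. Suppose $Q(z)\le M\lambda$ for all $z$, for some constant $M$ and some $\lambda\in\Delta(S)$. Suppose also that, for each $\theta$, $d(s,x,\theta)$ is finite and continuous in $x$, and $\int\max_x d(s,x,\theta)\,\lambda(\dd s)<\infty$. Then a Berk-Nash equilibrium exists.
\end{corollary}

Taking $E$ to be a point recovers the earlier theorems.

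\begin{proposition}\label{p:old}
Under the hypotheses of EP or of ADGK, Assumptions \ref{a:cont}--\ref{a:comp} hold with $E$ a point and $\Theta_0=\Theta$. The function $k$ is upper semicontinuous on $C$, except possibly in case {\normalfont(b2)}. In that case, Assumption \ref{a:steady}(i) applied to the point mass on the common minimizer gives an equilibrium directly.
\end{proposition}

Finally, consider a continuum of identical agents. Let $C\subset\Delta(Z)$ now be any nonempty, closed, convex and confined set of population distributions. Each $\mu\in C$ determines an SMDP $\mathcal M^\mu$, with primitives $Q^\mu,Q^\mu_\theta,\pi^\mu$ and divergences $K^\mu,k^\mu$.

\begin{theorem}\label{t:pop}
Let Assumptions \ref{a:cont}, \ref{a:bar} and \ref{a:comp}(i) hold with $\mu$ as a further argument in which continuity is required, and with $\lv,\uv,\eta$ and the sets $X'$ independent of $\mu$. Suppose that:
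\begin{enumerate}[\normalfont(i),nosep]
\item for each $\mu$ and each belief, some $m\in C$ is stationary and optimal in $\mathcal M^\mu$;
\item for each $\mu$, the infimum of $K^\mu(\mu,\cdot)$ over $\Theta$ is attained in $\Theta_0$;
\item $\mu\mapsto k^\mu(\mu)$ is upper semicontinuous on $C$.
\end{enumerate}
Then some $\mu\in C$ is a Berk-Nash equilibrium of $\mathcal M^\mu$.
\end{theorem}

Suppose $Z$ is compact, $E$ is a point, $\Theta_0=\Theta$ and $C=\Delta(Z)$. Then (i) and (ii) hold automatically, by Proposition \ref{p:drift} and Lemma \ref{l:kl}.

\subsection{Applications to Economic Settings}

\begin{example}[Growth with regime switches]
The state consists of wealth $y\in Y=[1,\infty)$ and log productivity $e\in E=\R$. The agent saves a fraction $x\in X=[0,1)$ and receives the CRRA payoff $\pi=-((1-x)y)^{-r}$, where $r>0$. For some $\alpha\in(0,1)$,
\[
y'=1+\exp(e')\,(xy)^\alpha,\qquad e'\sim N\big(g(y,e,x),1\big).
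\]
Here $g$ is any Carath\'eodory function with $|g|\le G$. For instance, $g=G\min\{xy,1\}\mathbf 1\{e\ge0\}$ describes investment that raises productivity only in booms. The agent knows the equation for $y'$. She believes that $e'\sim N(a+\beta e,\sigma^2)$, and $\theta=(a,\beta,\sigma)$ ranges over all of $\R^2\times(0,\infty)$.

Neither $X$ nor $\Theta$ is compact, and the payoff is unbounded in $x$. The kernel $Q$ is not weakly continuous when $g$ jumps. It is not setwise continuous in $x$ either, since different actions give mutually singular laws. We verify the hypotheses of Theorem \ref{t:exact} with
\[
\Theta_0=[-2G,2G]\times[-1,1]\times\big[1,\sqrt{1+G^2}\big].
\]

Assumptions \ref{a:cont} and \ref{a:comp}(i) follow from Scheff\'e's lemma and bounded convergence. Assumption \ref{a:bar} holds with $\uv=1$, $\lv=-1/(1-\delta)$ and $\eta=(1-\delta)/w$. For item (iii) take $x=0$. For item (iv), note that $\pi\to-\infty$ as $x\to1$, uniformly for bounded $y$.

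The mean of $y'$ is at most $1+\exp(G+\frac12)y^\alpha\le y/2+b$ for some $b$. For bounded $y$ the laws $Q(z)$ are tight, and the densities of $e'$ are bounded by a fixed multiple of the Cauchy density. So Proposition \ref{p:drift} applies with $L=y$ and $\ell=y/2$.

Under any $m\in C$, the law of $e$ is a mixture of the laws $N(g,1)$. Its mean lies in $[-G,G]$, its variance lies in $[1,1+G^2]$, and its fourth moment is uniformly bounded. Since
\[
d(z,\theta)=\ln\sigma+\frac{1+(g(z)-a-\beta e)^2}{2\sigma^2}-\frac12,
\]
every parameter is tame. The best fit is the least-squares regression of $e'$ on $e$. By stationarity, its slope $\beta$ is a correlation and its intercept is $(1-\beta)\int e\,\dd m$. Its residual variance lies in $[1,1+G^2]$. Hence it belongs to $\Theta_0$, and a Berk-Nash equilibrium exists.
\end{example}

The remaining examples have no equilibrium. In both, $E$ is a point, $\Theta_0=\Theta$, $\delta=0$ and $X=[0,1]$. The next state includes a coin toss $\omega'\in\{0,1\}$, and the agent is a forecaster with payoff
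\begin{equation}\label{e:score}
-\Big(x-\frac{\omega'-p}{1/2-p}\Big)^2 .
\end{equation}
The coin has bias $p$ under the model $\dagger$ and is fair under all other models. The fraction in \eqref{e:score} then has subjective mean $1-\nu(\{\dagger\})$, and this is the only optimal action. Choose $p$ so that $c(p)=5/2$.

\begin{example}[A dense set of dominating models is not enough]
The state is $(u,o,\omega)\in[0,1]\times\{0,1\}^2$, and $\Theta=[0,1]\cup\{\dagger\}$. In truth the three coordinates of the next state are independent, with $u'\sim(1-x)\,\mathrm{Unif}[0,1]+x\,\delta_0$, $o'=1$ and $\omega'$ fair. Model $\dagger$ errs only about the coin. Model $\theta\in[0,1]$ errs only in giving $o'=1$ the probability $\exp(-h(u,\theta))$, where
\[
h(u,\theta)=\frac1{\sqrt{u+\theta}}+\frac{4\theta}{(u+\theta)^2},\qquad h(0,0)=\infty .
\]
Thus $d(z,\theta)=h(u,\theta)$. We have $\int_0^1h(u,0)\,\dd u=2$. For $\theta\in(0,1]$,
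\[
\int_0^1h(u,\theta)\,\dd u=2\big(\sqrt{1+\theta}-\sqrt\theta\big)+\frac4{1+\theta}>\frac52,\qquad h(0,\theta)\ge5 .
\]
In an equilibrium the action is the constant $x=1-\nu(\{\dagger\})$. If $x=0$, the only best fit is $\theta=0$, which forces $x=1$. If $x>0$, then $K(m,0)=\infty$ and the only best fit is $\dagger$, which forces $x=0$. So there is no equilibrium.

All spaces here are compact and all kernels are continuous. Every parameter other than $0$ has a bounded continuous density and is tame. Of the regularity conditions of ADGK, only (R3) fails. The theorem of EP therefore does not carry over to compact spaces, and convexity cannot be dropped from Proposition \ref{p:usc}(iii).
\end{example}

\begin{example}[Confinement cannot be dropped]
In the preceding example, let $u\in[0,\infty)$ follow $u'=(1-x)u+\sqrt x$. Let $\Theta=\{0,\dagger\}$, and replace $h$ by $3\min\{u\sqrt x,1\}$. Let $C$ be the set of all stationary measures. The divergence is bounded and continuous, and every hypothesis of Theorem \ref{t:exact} holds except that $C$ is not tight.

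If the action is $x=0$, then $K(m,0)=0$, which forces $x=1$. If it is $x>0$, stationarity requires $u=1/\sqrt x$. Then $K(m,0)=3$, which forces $x=0$. Again there is no equilibrium. By Theorem \ref{t:approx}, both examples have $\varepsilon$-equilibria for every $\varepsilon>0$.
\end{example}

\section{Methodological Contribution}\label{s:method}

ADGK lift the problem to a hyperfinite or truncated one and push an equilibrium back down. This requires the divergences of the two problems to be close, which is the role of (R2) and (R3). They remark that they know no tractable standard proof of their Theorems 2 and 3.

We leave the problem unchanged and use the fact that $K$ is affine in $m$. Mixtures of stationary measures are stationary. On the strictly positive mixtures of finitely many of them, each $K(\cdot,\theta)$ is either finite and affine or identically infinite. It is therefore continuous, however irregular $d$ may be. This gives Theorem \ref{t:approx}. Affinity also makes $k$ concave, so a sequence along which $k$ jumps can be filled in to a path along which it jumps. This gives Theorem \ref{t:converse}.

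The supporting tools are known. Taking the fixed point over beliefs follows EP, and keeping all weights positive is in the spirit of the trembles of Selten (1975). Lemma \ref{l:conv} belongs to the theory of weak-strong convergence of Sch\"al (1975) and Balder (2001). The convexity argument in Lemma \ref{l:value} is due to Du (1990), and was applied to dynamic programming by Ren and Stachurski (2018). Proposition \ref{p:drift} adapts the classical drift and averaging arguments; see Tweedie (2001). We prove the versions that we need.

\section{Sketch of Proofs}\label{s:sketch}

\subsection{Three Preliminary Lemmas}

\begin{lemma}\label{l:conv}
Let $\Xi$ and $W$ be Polish, let $\xi_n\to\xi$ in $\Xi$, and let $\mu_n\to\mu$ in $\Delta(W\times E)$ with $\{\mu_n\}$ confined. Let $f$ be Carath\'eodory on $\Xi\times W\times E$. Then $\int f(\xi_n,\cdot)\,\dd\mu_n\to\int f(\xi,\cdot)\,\dd\mu$ if $f$ is bounded. The same holds if $|f|\le g$ for a Carath\'eodory function $g$ with $\int g(\xi_n,\cdot)\,\dd\mu_n\to\int g(\xi,\cdot)\,\dd\mu<\infty$.
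\end{lemma}

\begin{lemma}\label{l:value}
Under Assumptions \ref{a:cont} and \ref{a:bar}, $V_\nu$ exists and is the only Borel solution of the Bellman equation for $\bar Q_\nu$ between $\lv$ and $\uv$. The regret $\rho_\nu(z)$ is Carath\'eodory in $(\nu,z)$. Each set $\{x:\rho_\nu(s,x)=0\}$ is nonempty and compact, and lies in the set $X'$ of Assumption \ref{a:bar}(iv) when $s\in S'$.
\end{lemma}

\begin{lemma}\label{l:kl}
Under Assumption \ref{a:cont}, $K(m,\cdot)$ is lower semicontinuous on $\Theta_0$ for every $m$. If Assumption \ref{a:comp} also holds, then $m\otimes Q$ and $m\otimes Q_\theta$ are continuous in $(m,\theta)\in C\times\Theta_0$, and $K$ is jointly lower semicontinuous there.
\end{lemma}

\subsection{Sketch of the Proofs for Theorems \ref{t:approx}--\ref{t:pop}}

Define the \emph{mean regret} $R(m,\nu)=\int\min\{\rho_\nu,1\}\,\dd m$. It is affine in $m$, and it vanishes exactly when $m$ is optimal for $\nu$. By Lemma \ref{l:value} and bounded convergence, it is continuous in $\nu$.

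Since beliefs form a compact set, finitely many stationary measures provide a nearly optimal response to every belief. We mix them with positive weights that depend continuously on the belief. A fixed point of the resulting best-fit correspondence proves Theorem \ref{t:approx}.

For Theorem \ref{t:exact} we pass to a limit. The belief restriction is the inequality $K(m,\theta)\le k(m)$. Its left side is lower semicontinuous by Lemma \ref{l:kl}, and its right side is upper semicontinuous by hypothesis, so it survives in the limit. Theorem \ref{t:pop} uses the same observation inside a fixed point argument.

For Theorem \ref{t:converse}, a failure of upper semicontinuity yields a path on which the rival fits best exactly when $t>0$. Under the payoff \eqref{e:score}, the agent chooses $t=0$ exactly when she is sure of the rival. These two facts are incompatible with equilibrium.

\section{Open Questions and Concluding Remarks}\label{s:open}

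Under our assumptions, regularity of the divergence matters only for the passage from approximate to exact equilibrium. Three questions remain. First, an $\varepsilon$-equilibrium has small regret with high probability under the stationary distribution. We do not know whether Assumptions \ref{a:cont}--\ref{a:steady} allow this to hold conditionally on every state. Second, the converse in Theorem \ref{t:converse} changes the action space. It would be useful to characterize the families of models that admit an equilibrium for every payoff on the original spaces. Third, we have not studied whether Bayesian learning leads to the equilibria constructed here.

\appendix
\section{Appendix}

Besides standard theorems of measure theory and Berge's maximum theorem, we use four facts.
\begin{enumerate}[(F1)]
\item On a Polish space, $\KL$ is jointly lower semicontinuous for weak convergence. It also satisfies the chain rule $K(m,\theta)=\KL(m\otimes Q\,\|\,m\otimes Q_\theta)$ (Dupuis and Ellis 1997, Lemma 1.4.3 and Theorem C.3.1).
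\item A Borel subset of $S\times X$ whose sections over $S$ are nonempty and compact contains the graph of a Borel map from $S$ to $X$ (Kechris 1995, Theorem 18.18).
\item A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex (Fan 1952; Glicksberg 1952).
\item If $\nu_n\to\nu$ in $\Delta(\Theta_0)$ and $\theta\in\supp\nu$, there are $\theta_n\in\supp\nu_n$ with $\theta_n\to\theta$. Indeed, each open ball about $\theta$ eventually has positive $\nu_n$-measure. Hence, if a correspondence $\mathcal B$ from a metric space to $\Theta_0$ has a closed graph, so does $\Delta(\mathcal B(\cdot))$.
\end{enumerate}

\subsection{Proofs of the Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{l:conv}]
Replacing $\mu_n$ by $\delta_{\xi_n}\times\mu_n$ and $W$ by $\Xi\times W$, we may drop the parameter. The family stays confined when $\mu$ is added to it, since we can average $\lambda$ with the $E$-marginal of $\mu$.

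Suppose $|f|\le1$ and fix $\varepsilon>0$. Choose a compact $W'\subset W$ such that each measure gives $W'\times E$ mass at least $1-\varepsilon$. The map $e\mapsto f(\cdot,e)$ into the separable Banach space of continuous functions on $W'$ is Borel, because evaluations generate the Borel sets of that space. By Lusin's theorem it is continuous on a compact set $E'$, with $\lambda(E\setminus E')$ so small that each measure gives $W\times(E\setminus E')$ mass below $\varepsilon$.

Thus $f$ is continuous on $W'\times E'$. By Tietze's theorem it agrees there with a continuous function $\tilde f$ on $W\times E$ with $|\tilde f|\le1$. The integrals of $f$ and $\tilde f$ differ by at most $4\varepsilon$ under each measure. Hence $\limsup_n|\int f\,\dd\mu_n-\int f\,\dd\mu|\le8\varepsilon$, which proves the bounded case.

By truncation, $\liminf_n\int f\,\dd\mu_n\ge\int f\,\dd\mu$ for every nonnegative Carath\'eodory $f$. Applying this to $g+f$ and $g-f$ proves the second case.
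\end{proof}

\begin{lemma}\label{l:kernel}
Let Assumption \ref{a:cont} hold, let $\Xi$ be Polish, and let $f$ be Carath\'eodory on $\Xi\times Z\times S$. Suppose that $f$ is bounded, or that Assumption \ref{a:bar}(i) holds and $|f(\xi,z,s')|\le|\pi(z,s')|+w(s')$. Then $\int f(\xi,z,s')\,Q_\theta(\dd s'|z)$ is Carath\'eodory on $\Xi\times\Theta_0\times Z$. Under Assumption \ref{a:comp}(i), the bounded case holds for $Q$ as well.
\end{lemma}

\begin{proof}
The integral of a Borel function against a Borel kernel is Borel. Fix $e$, let $(\xi_n,\theta_n,y_n,x_n)\to(\xi,\theta,y,x)$, and put $\mu_n=Q_{\theta_n}(y_n,e,x_n)$. Apply Assumption \ref{a:cont} to continuous functions and to indicators of Borel subsets of $E$. It shows that $\mu_n\to Q_\theta(y,e,x)$ and that the $E$-marginals converge setwise.

By Prokhorov's theorem, $\{\mu_n\}$ is tight. By the Vitali--Hahn--Saks theorem, the $E$-marginals are uniformly absolutely continuous with respect to the $E$-marginal of $\sum_n2^{-n}\mu_n$. So $\{\mu_n\}$ is confined. Now apply Lemma \ref{l:conv} with the parameter $(\xi_n,y_n,x_n)$, taking $g=|\pi|+w$ in the unbounded case. The proof for $Q$ is the same.
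\end{proof}

\begin{proof}[Proof of Lemma \ref{l:value}]
Let $\mathcal V$ be the set of Carath\'eodory functions $v$ on $\Delta(\Theta_0)\times S$ with $\lv\le v(\nu,\cdot)\le\uv$. For $v\in\mathcal V$, put
\[
Hv(\nu,z)=\int H_\theta[v(\nu,\cdot)](z)\,\nu(\dd\theta),\qquad Tv(\nu,s)=\sup_{x\in X}Hv(\nu,s,x).
\]

\emph{The operator $T$ maps $\mathcal V$ into itself.} Since $|v|\le w$, Lemma \ref{l:kernel} shows that the integrand is Carath\'eodory in $(\nu,\theta,z)$. Along a convergent sequence $(\nu_n,z_n)$ with $e$ fixed, it therefore converges uniformly on the compact set $\Theta_0$. Hence $Hv$ is Carath\'eodory. The supremum may be taken over a countable dense set of actions, so $Tv$ is Borel. Items (ii) and (iii) of Assumption \ref{a:bar} give $\lv\le Tv\le\uv$. By item (iv),
\begin{equation}\label{e:restrict}
Hv(\nu,s,x)<\lv(s)\le Tv(\nu,s)\qquad\text{for }s\in S'\text{ and }x\notin X'.
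\end{equation}
So for $s\in S'$ the supremum is a maximum over $X'$. Take $S'$ to be a convergent sequence of states with $e$ fixed, together with its limit. Berge's theorem then gives continuity of $Tv$ in $(\nu,y)$.

\emph{The iterates converge.} The operator $T$ is monotone and convex. The sequence $\lv_n=T^n\lv$ increases, the sequence $\uv_n=T^n\uv$ decreases, and $\lv_n\le\uv_n$. With $t_n=(1-\eta)^n$, we claim that
\[
\uv_n\le(1-t_n)\lv_n+t_n\uv .
\]
This holds for $n=0$. Suppose it holds for $n$. Convexity, Assumption \ref{a:bar}(ii) and the inequality $\lv\le\lv_{n+1}$ give
\[
\uv_{n+1}\le(1-t_n)\lv_{n+1}+t_n\big[(1-\eta)\uv+\eta\lv\big]\le(1-t_{n+1})\lv_{n+1}+t_{n+1}\uv .
\]
Thus $0\le\uv_n-\lv_n\le t_nw$. The two sequences have a common limit $V$, and they converge uniformly on sets where $w$ is bounded. Hence $V\in\mathcal V$.

From $\lv_{n+1}\le TV\le\uv_{n+1}$ we get $TV=V$. The finite-horizon values $T^n0$ lie between $\lv_n$ and $\uv_n$, so they converge to $V$. For fixed $\nu$, any Borel solution between the barriers also lies between $\lv_n$ and $\uv_n$, and so equals $V_\nu$. Finally, $\rho=V-HV$ is Carath\'eodory, and the claims about optimal actions follow from \eqref{e:restrict}.
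\end{proof}

\begin{proof}[Proof of Lemma \ref{l:kl}]
For each $z$, the map $\theta\mapsto Q_\theta(z)$ is weakly continuous. By (F1), $d(z,\cdot)$ is lower semicontinuous, and Fatou's lemma gives the first claim.

Let $(m_n,\theta_n)\to(m,\theta)$ in $C\times\Theta_0$, and let $f$ be bounded and continuous on $Z\times S$. By Lemma \ref{l:kernel}, $\int f(z,s')\,Q_\theta(\dd s'|z)$ is bounded and Carath\'eodory in $(\theta,z)$. Lemma \ref{l:conv} then gives $m_n\otimes Q_{\theta_n}\to m\otimes Q_\theta$. In the same way, $m_n\otimes Q\to m\otimes Q$. Joint lower semicontinuity follows from (F1).
\end{proof}

\subsection{Proof of Theorem \ref{t:approx}}

We may assume $\varepsilon<1$. Put $\zeta=\varepsilon^2/2$. By Assumption \ref{a:steady}(i), the open sets $\{\nu:R(m,\nu)<\zeta\}$, for $m\in C$, cover $\Delta(\Theta_0)$. Choose $m_1,\dots,m_N$ whose sets form a finite subcover. Define
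\[
\chi_i(\nu)=\max\{\zeta-R(m_i,\nu),0\},\qquad
\varphi_i(\nu)=(1-\zeta)\frac{\chi_i(\nu)}{\sum_j\chi_j(\nu)}+\frac\zeta N,\qquad
m(\nu)=\sum_i\varphi_i(\nu)\,m_i .
\]
The weights $\varphi_i$ are continuous and strictly positive, and they sum to one.

\paragraph{Stationarity.} The set $C$ is convex, so $m(\nu)\in C$ for every $\nu$.

\paragraph{Optimality.} We have $\chi_i(\nu)>0$ only if $R(m_i,\nu)<\zeta$, and $R\le1$ everywhere. So $R(m(\nu),\nu)\le2\zeta=\varepsilon^2$. By Markov's inequality, $m(\nu)\{\rho_\nu>\varepsilon\}\le\varepsilon$.

\paragraph{Belief Restriction.} Put
\[
F(\nu,\theta)=K(m(\nu),\theta)=\sum_i\varphi_i(\nu)K(m_i,\theta),\qquad \mathcal B(\nu)=\operatorname*{arg\,min}_{\theta\in\Theta_0}F(\nu,\theta).
\]
By the first part of Lemma \ref{l:kl}, $F$ is jointly lower semicontinuous. In particular, $\mathcal B(\nu)$ is nonempty and compact.

Fix $\theta'\in\Theta_0$. If all the numbers $K(m_i,\theta')$ are finite, then $F(\cdot,\theta')$ is finite and continuous. Otherwise it is identically $\infty$, because every weight is positive. Now let $\nu_n\to\nu$, $\theta_n\in\mathcal B(\nu_n)$ and $\theta_n\to\theta$. In both cases,
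\[
F(\nu,\theta)\le\liminf_nF(\nu_n,\theta_n)\le\lim_nF(\nu_n,\theta')=F(\nu,\theta').
\]
So $\mathcal B$ has a closed graph. By (F3) and (F4), there is $\nu\in\Delta(\mathcal B(\nu))$. By Assumption \ref{a:steady}(ii), $\mathcal B(\nu)\subset\Theta_Q(m(\nu))$. Hence $m(\nu)$ is an $\varepsilon$-equilibrium with belief $\nu$. \qed

\subsection{Proof of Theorem \ref{t:exact}}

By Theorem \ref{t:approx}, there is a $\frac1n$-equilibrium $m_n\in C$ with some belief $\nu_n$. The set $C$ is compact by Prokhorov's theorem. Passing to a subsequence, we may assume $(m_n,\nu_n)\to(m,\nu)$.

\paragraph{Stationarity.} This holds because $m\in C$.

\paragraph{Optimality.} We have $R(m_n,\nu_n)\le2/n$. By Lemmas \ref{l:conv} and \ref{l:value}, $R(m,\nu)=\lim_nR(m_n,\nu_n)=0$.

\paragraph{Belief Restriction.} Let $\theta\in\supp\nu$. By (F4), choose $\theta_n\in\supp\nu_n$ with $\theta_n\to\theta$. Lemma \ref{l:kl} and the upper semicontinuity of $k$ give
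\[
K(m,\theta)\le\liminf_nK(m_n,\theta_n)=\liminf_nk(m_n)\le k(m).
\]
So $\theta\in\Theta_Q(m)$. \qed

\subsection{Proof of Theorem \ref{t:converse}}

\paragraph{The assumptions.} In a test problem we take the measurable component of the state to be a point. The kernels are weakly continuous by Lemma \ref{l:kl}, which gives Assumptions \ref{a:cont} and \ref{a:comp}(i). If the payoff is bounded by $A$, Assumption \ref{a:bar} holds with the barriers $\pm(A+1)/(1-\delta)$ and $\eta=1/w$. Its item (i) follows from Lemma \ref{l:kernel}. The true transition laws form a compact set, so Proposition \ref{p:drift} applies with $L=\ell=0$. It gives Assumptions \ref{a:steady}(i) and \ref{a:comp}(ii). Assumption \ref{a:steady}(ii) follows from Lemma \ref{l:kl}, since the parameter space is compact.

\paragraph{Sufficiency.} Consider a state-action distribution of the test problem, with action marginal $\tau$. Put $\gamma_\tau=\int\gamma(t)\,\tau(\dd t)$. This measure depends continuously on $\tau$, and it lies in $C$ because $C$ is closed and convex. By (F1), the weighted divergence of $\theta\in\Theta_0$ is $\int K(\gamma(t),\theta)\,\tau(\dd t)=K(\gamma_\tau,\theta)$. By Assumption \ref{a:steady}(ii) for the original problem, the minimal divergence of the test problem is $\min\{k(\gamma_\tau),c(p)\}$. If $k$ is upper semicontinuous, so is this function, and Theorem \ref{t:exact} gives an equilibrium.

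\paragraph{Necessity.} Suppose $k$ is not upper semicontinuous on $C$. Then there are $m_n\to m$ in $C$ and $c\in(0,\infty)$ such that $k(m)<c<k(m_n)$ for all $n\ge1$. Set $\gamma(0)=m$ and $\gamma(1/n)=m_n$, and let $\gamma$ be affine on each interval $[\frac1{n+1},\frac1n]$. The path is continuous at $0$: on each such interval, the integral of a bounded continuous function lies between its integrals under $m_n$ and $m_{n+1}$.

As an infimum of affine functions, $k$ is concave. Hence, for $t\in[\frac1{n+1},\frac1n]$,
\[
k(\gamma(t))\ge\min\{k(m_n),k(m_{n+1})\}>c .
\]
Choose $p$ with $c(p)=c$, the payoff \eqref{e:score}, and discount factor $0$. In an equilibrium with belief $\nu$, the action is almost surely $t=1-\nu(\{\dagger\})$. If $t=0$, then $\dagger$ is not a best fit, because $k(m)<c$. This forces $t=1$. If $t>0$, then $\dagger$ is the only best fit, which forces $t=0$. So this test problem has no equilibrium. \qed

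\subsection{Proof of Theorem \ref{t:pop}}

Carry $\mu$ along with $\theta$ in Lemmas \ref{l:kernel} and \ref{l:kl}, and along with $\nu$ in Lemma \ref{l:value}. Their proofs are unchanged. They show that the regret $\rho^\mu_\nu(z)$ is Carath\'eodory in $(\mu,\nu,z)$, and that $K^\mu(m,\theta)$ is lower semicontinuous on $C\times C\times\Theta_0$. Define
\begin{align*}
\mathcal A(\mu,\nu)&=\Big\{m\in C:\ m_S=mQ^\mu,\ \ \int\min\{\rho^\mu_\nu,1\}\,\dd m=0\Big\},\\
\mathcal B(\mu)&=\big\{\theta\in\Theta_0:\ K^\mu(\mu,\theta)\le k^\mu(\mu)\big\}.
\end{align*}
These sets are nonempty by (i) and (ii), and $\mathcal A(\mu,\nu)$ is convex.

The equation $m_S=mQ^\mu$ says that $f(s)-\int f\,\dd Q^\mu(s,x)$ has $m$-integral zero for each bounded continuous $f$. So $\mathcal A$ is defined by the vanishing of integrals of bounded Carath\'eodory functions, and its graph is closed by Lemma \ref{l:conv}. The graph of $\mathcal B$ is closed by lower semicontinuity and (iii). By (F3) and (F4), the correspondence $(\mu,\nu)\mapsto\mathcal A(\mu,\nu)\times\Delta(\mathcal B(\mu))$ has a fixed point in $C\times\Delta(\Theta_0)$. At that point $\mu$ is an equilibrium of $\mathcal M^\mu$ with belief $\nu$. \qed

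\subsection{Proofs of Propositions \ref{p:drift} and \ref{p:usc} and Corollary \ref{c:meas}}

\begin{proof}[Proof of Proposition \ref{p:drift}]
By Lemma \ref{l:value} and the compactness of $\Delta(\Theta_0)$, the function $\rho_*=\min_\nu\rho_\nu$ is Carath\'eodory, and $O=\{\rho_*=0\}$. For $b'\ge0$, let $\mathcal D(b')$ be the set of measures $m$ concentrated on $O$ such that $m_S=\mu Q$ for some $\mu$ concentrated on $O$ with $\int\ell\,\dd\mu\le b'$.

\emph{Step 1: $\mathcal D(b')$ is confined.} For $m\in\mathcal D(b')$, a Borel set $B\subset S$ and $j\ge1$, Markov's inequality gives
\[
m_S(B)\le b'/j+\sup\{Q(B|s,x):(s,x)\in O,\ \ell(s)\le j\},
\]
where an empty supremum is $0$. So the state marginals are confined, with reference measure $\sum_j2^{-j}\lambda_j$, where $\lambda_j$ is the reference measure of the $j$th family. By Lemma \ref{l:value}, $m(S'\times X')=m_S(S')$ for each compact $S'$. Hence $\mathcal D(b')$ is tight on $Z$ as well.

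\emph{Step 2: limits.} Let $m_n\in\mathcal D(b')$ converge to $m$. Suppose $\int f\,\dd(m_n)_S-\int f\,\dd(m_nQ)\to0$ for all bounded continuous $f$. Apply Lemma \ref{l:conv} to $\int f\,\dd Q(z)$ and to $\min\{\rho_*,1\}$. It shows that $m$ is stationary and concentrated on $O$, so $m\in C$.

\emph{Step 3: $C\subset\mathcal D(b)$.} For $m\in C$, stationarity and Jensen's inequality give
\[
0\le\int\big[\min\{L-\ell+b,n\}-\min\{L,n\}\big]\,\dd m .
\]
The integrand is at most $b$ and tends to $b-\ell$ as $n\to\infty$. Fatou's lemma gives $\int\ell\,\dd m\le b$, so $m\in\mathcal D(b)$. By Steps 1 and 2, $C$ is confined and closed. It is clearly convex.

\emph{Step 4: optimal stationary measures.} Fix $\nu$. By (F2), there is a Borel policy with zero regret at every state. Follow it under $Q$ from some state $s_0$, and let $\mu_t$ be the law of $(s_t,x_t)$. Summing the drift inequality gives $\sum_{t=0}^{n-1}\int\ell\,\dd\mu_t\le L(s_0)+nb$. Hence $m_n=\frac1n\sum_{t=1}^n\mu_t$ lies in $\mathcal D(b+L(s_0))$. Also, $(m_n)_S-m_nQ=\frac1n[(\mu_1)_S-(\mu_{n+1})_S]$. By Steps 1 and 2, a subsequence converges to some $m\in C$. Since $R(m_n,\nu)=0$, Lemma \ref{l:conv} gives $R(m,\nu)=0$.
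\end{proof}

\begin{proof}[Proof of Proposition \ref{p:usc}]
In case (i), $k=0$. If $\theta$ is tame, then $K(\cdot,\theta)$ is the uniform limit on $C$ of the functions $\int\min\{d(\cdot,\theta),n\}\,\dd m$, which are continuous by Lemma \ref{l:conv}. So in case (ii), $k$ is an infimum of continuous functions.

In case (iii), fix $m\in C$. The convex function $K(m,\cdot)$ is finite on a dense subset of $\Theta$. It is therefore finite and continuous on the relative interior of $\Theta$. For $\theta\in\Theta$, a relative interior point $\theta'$ and $t\in(0,1)$, the point $(1-t)\theta+t\theta'$ is in the relative interior. Its divergence is at most $(1-t)K(m,\theta)+tK(m,\theta')$. Letting $t\to0$ shows that $k(m)$ is the infimum over the relative interior. By continuity and density, it is also the infimum over the tame parameters. So case (ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:meas}]
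Take $E=S$ and $\Theta_0=\Theta$. Assumptions \ref{a:cont} and \ref{a:comp}(i) follow by uniform approximation with simple functions. Assumption \ref{a:bar} holds with the barriers $\pm(1+\sup|\pi|)/(1-\delta)$. The bound $Q(z)\le M\lambda$ makes $\{Q(z)\}$ confined, so Proposition \ref{p:drift} applies with $L=\ell=0$. Lemma \ref{l:kl} gives Assumption \ref{a:steady}(ii). Every $m\in C$ has $m_S\le M\lambda$, so every parameter is tame. Now apply Proposition \ref{p:usc}(ii) and Theorem \ref{t:exact}.
\end{proof}

\subsection{Proofs of Lemma \ref{l:regular} and Proposition \ref{p:old}}

\begin{proof}[Proof of Lemma \ref{l:regular}]
Fix a compact $S'\subset S$. Take $r$ from (R3), and take $\kappa$ for $\varepsilon=1$. Suppose $z\in S'\times X$ and the density $D=D_\theta(\cdot|z)$ exists. By Markov's inequality, the set $\{D>2/\kappa\}$ has $Q_\theta(z)$-measure below $\kappa$. Hence
\[
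\int D^{1+r}\,\dd Q_\theta(z)\le J:=1+(2/\kappa)^r .
\]
Since $\ln t\le t^r/r$, it follows that $d(z,\theta)\le J/r$. By (R1) and the lower semicontinuity of $d(z,\cdot)$, this bound holds for every $\theta$. So the density exists for all $(\theta,z)$, and by (R2) it is continuous everywhere.

For $n\ge1$, let $d_n(z,\theta)=\int\min\{D,n\}\ln\min\{D,n\}\,\dd Q_\theta(z)$. This function is continuous by Lemma \ref{l:kernel}. On $S'\times X\times\Theta$,
\[
0\le d-d_n\le J\sup_{t>n}t^{-r}\ln t\longrightarrow0 .
\]
So $d$ is continuous on $S'\times X\times\Theta$ for each compact $S'$, and hence everywhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:old}]
Assumptions \ref{a:cont} and \ref{a:comp}(i) are the weak continuity of the kernels. Assumption \ref{a:steady}(ii) follows from Lemma \ref{l:kl}.

\emph{Barriers.} For bounded $\pi$, use constants as above. In the unbounded case of (c), put $\uv=-\lv=M_0+M_1\|s\|$. Choose first $M_1$ and then $M_0$ so large that
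\[
A(1+\beta)+\delta\beta M_1\le M_1-1,\qquad A+(A+\delta M_1)A+\delta M_0\le M_0-1 .
\]
Then $\int(|\pi|+\delta\uv)\,\dd Q_\theta(s,x)\le\uv(s)-1-\|s\|$. This gives items (ii) and (iii) of Assumption \ref{a:bar}, with $\eta=1/(2\max\{M_0,M_1\})$. Item (iv) is vacuous. Wasserstein continuity makes first moments continuous, so item (i) follows from Lemma \ref{l:conv}. The barriers can be enlarged to enclose any function of linear growth, so $V_\nu$ is the value function used by ADGK.

\emph{Steady states.} If $S$ is compact, use Proposition \ref{p:drift} with $L=\ell=0$. Under (a), let $C$ be the set of stationary measures whose state marginal lies in the closed convex hull of $\mathcal T$. It is closed, convex and tight.

Fix $\nu$. The kernel $Q^n$ is weakly continuous on $S_n\times X$, because $S_n$ is a continuity set of positive probability. Follow a Borel zero-regret policy under $Q^n$, and average as in Step 4 above. Since $S_n\times X$ is compact, this gives a measure $m^n$ that is stationary for $Q^n$ and concentrated on the closed set $\{\rho_\nu=0\}$. By the tightness of $\mathcal T$, a subsequence converges to a measure $m$, which is optimal for $\nu$.

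It remains to show that $m$ is stationary for $Q$. Suppose $z_n\in S_n\times X$ and $z_n\to z$ along a subsequence. For every $j$ with $z\in S_j\times X$,
\[
\limsup_nQ(S\setminus S_n|z_n)\le\lim_nQ(S\setminus S_j|z_n)=Q(S\setminus S_j|z),
\]
and the right side tends to $0$ as $j\to\infty$. So for each compact $Z'\subset Z$, the supremum of $Q(S\setminus S_n|z)$ over $Z'\cap(S_n\times X)$ tends to $0$. By tightness, $\int Q(S\setminus S_n|z)\,m^n(\dd z)\to0$. The total variation distance between $Q^n(z)$ and $Q(z)$ is $Q(S\setminus S_n|z)$. We may therefore pass to the limit in $m^n_S=m^nQ^n$ and obtain $m_S=mQ$. Thus $m\in C$.

\emph{Upper semicontinuity.} In the setting of EP, the parameters in $\hat\Theta$ are tame and $K(m,\cdot)$ is continuous into $[0,\infty]$. So Proposition \ref{p:usc}(ii) applies. For a regular SMDP with compact $S$, every parameter is tame by Lemma \ref{l:regular}. Correct specification is covered by Proposition \ref{p:usc}(i).

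Under (b1), fix $\varepsilon$ and the corresponding $\kappa$. Choose a compact $Z'$ with $m(Z\setminus Z')<\kappa$ for all $m\in C$. Then $\int_{Z\setminus Z'}d(\cdot,\theta)\,\dd m\le\varepsilon$ for $\theta\in\hat\Theta$, and for every $\theta$ by Fatou's lemma. By Lemma \ref{l:regular}, $d$ is continuous, and so bounded on $Z'\times\Theta$. Hence every parameter is tame, and Proposition \ref{p:usc}(ii) applies.

Under (b2), the common minimizer is a best fit for every $m$, which gives the last assertion.
\end{proof}

\section{Bibliography}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Anderson, R. M., H. Duanmu, A. Ghosh and M. A. Khan (2024). On existence of Berk-Nash equilibria in misspecified Markov decision processes with infinite spaces. \emph{Journal of Economic Theory}, article 105813. arXiv:2206.08437.
\item Balder, E. J. (2001). On ws-convergence of product measures. \emph{Mathematics of Operations Research} 26, 494--518.
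\item Cerreia-Vioglio, S., F. Maccheroni and D. Schmeidler (2020). Equilibria of nonatomic anonymous games. arXiv:2005.01839.
\item Du, Y. (1990). Fixed points of increasing operators in ordered Banach spaces and applications. \emph{Applicable Analysis} 38, 1--20.
\item Dupuis, P. and R. S. Ellis (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.
\item Esponda, I. and D. Pouzo (2016). Berk-Nash equilibrium: A framework for modeling agents with misspecified models. \emph{Econometrica} 84, 1093--1130.
\item Esponda, I. and D. Pouzo (2021). Equilibrium in misspecified Markov decision processes. \emph{Theoretical Economics} 16, 717--757.
\item Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proceedings of the National Academy of Sciences} 38, 121--126.
\item Ghosh, A. (2024). Robust comparative statics with misspecified Bayesian learning. arXiv:2407.17037.
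\item Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Ren, G. and J. Stachurski (2018). Dynamic programming with recursive preferences: Optimality and applications. arXiv:1812.05748.
\item Sch\"al, M. (1975). On dynamic programming: Compactness of the space of policies. \emph{Stochastic Processes and their Applications} 3, 345--364.
\item Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory} 4, 25--55.
\item Tweedie, R. L. (2001). Drift conditions and invariant measures for Markov chains. \emph{Stochastic Processes and their Applications} 92, 345--354.
\item Zhu, Q. and Z. Han (2026). A mathematical programming approach to computing and learning Berk-Nash equilibria in infinite-horizon MDPs. arXiv:2603.13641.
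\end{list}

\end{document}
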